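# Equilibrium Induction in Stochastic Switching Games Can Shadow Any Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ludkovski approximate a nonzero-sum switching game by giving each player finitely many switches and letting these budgets grow. They conjecture that the equilibria converge, to a limit that does not depend on who moves last. We settle this question for constant, strictly monotone profit ladders and for monotone costs in their regularity class that make each switch profitable somewhere. Equilibria are pure and Markov, with disjoint switching regions.

With two regimes the scheme always converges, but the limit can depend on the last mover. With three or more regimes it can behave arbitrarily. For every nondegenerate scalar diffusion with continuous coefficients and natural boundaries, every discount rate and every such ladder, we choose regime-dependent costs so that each finite-budget equilibrium is unique and its normalized payoff at a fixed state follows any given sequence in $[0,1]$, to any given accuracy. On an open set of costs, the stationary equilibrium is unique and is never approached. Convergence also fails for an Ornstein–Uhlenbeck factor with suitable exponential costs. In all the counterexamples the players' thresholds are far apart.

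## 1 Introduction

Repeated investment races are hard to solve directly, and a common remedy is truncation. One allows each firm finitely many moves, solves by backward induction, and lets the number of moves grow. For a single firm this is safe, because extra options can only help and the truncated values increase to the true one [3]. With two firms, giving both an extra move has no monotone effect.

We examine this issue in the switching games of Li and Ludkovski [10]. An exogenous diffusion $X$ drives the costs of two firms, one of which can raise a discrete market regime while the other can lower it. In [10, §4.2], stationary equilibria are computed by *equilibrium induction*, that is, as limits of the finite-budget games of [2]. The authors observe convergence numerically and expect the limit to be independent of the difference between the budgets. They identify two obstacles to a proof: lack of monotonicity, and multiplicity of the local equilibria.

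Our results locate the limits of this method.

- **Two regimes.** For the standard games of Definition 2.1, the induction converges monotonically to a stationary equilibrium. The limit can depend on who has the last switch (Theorem 4.1).
- **Three or more regimes.** A suitable choice of costs makes the induction shadow any sequence (Theorem 4.2). On an open set of costs it stays away from the unique stationary equilibrium, however the two budgets grow (Theorem 4.3). Every finite-budget equilibrium in these games is unique, so no selection rule helps.
- **Exponential costs.** Convergence fails within the parametric family of [10, Example 2.1], for every concave three-regime ladder (Theorem 5.1).

The closest negative results that we know concern truncation in time. Zinkevich, Greenwald and Littman [13] show that value iteration can cycle in finite general-sum Markov games. Salizzoni, Hall and Kamgarpour [12] report numerical cycles and nonconvergent orbits in linear-quadratic games. Here the players cannot affect $X$, the dynamics and profits are given in advance, and we realize arbitrary sequences.

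The idea of building payoffs around prescribed behavior under heavy discounting comes from Boldrin and Montrucchio [4] and, for duopolies, Dana and Montrucchio [6]. Their results concern the path of play within one stationary solution, whereas ours concern how the solution depends on the truncation. We also use the geometry of one-dimensional stopping [7], as applied to games in [8], verification as in [1, 10], and the interval-covering argument familiar from [11]. For general existence results in one-shot wars of attrition, see [9].

## 2 Problem Formulation

The factor solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ on $(\underline d,\bar d)$, with continuous coefficients, $\sigma>0$ and natural boundaries. Let $\mathcal L$ be its generator, $r>0$ the discount rate and $\mathcal L_r=\mathcal L-r$. We call $u$ *harmonic* if $\mathcal L_ru=0$.

Let $F$ and $G$ be the positive increasing and decreasing harmonic functions. By [5, Ch. II],
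$$F\to\infty,\qquad G\to0,\qquad G'/F'\to0\qquad\text{as }x\uparrow\bar d,\tag{2.1}$$
and symmetrically at $\underline d$. The function $\mathcal L_ru$ has the sign of the second derivative of $u/G$ with respect to $F/G$, and also that of $u/F$ with respect to $G/F$ [7]. Write $F^1=F$ and $F^2=G$.

The regimes form a finite integer interval $\mathcal M$. In regime $m$, Player 1 (P1) can move to $m+1$ at cost $K^1_m(X_t)$, and Player 2 (P2) can move to $m-1$ at cost $K^2_m(X_t)$. Player $i$ earns a constant rate $\pi^i_m$ and maximizes expected discounted profits net of costs. Her rival is denoted by $j$. The *ladder* $\pi$ is strictly increasing in $m$ for P1 and strictly decreasing for P2. Statements about P1 apply to P2 after reversing $x$ and $m$ and exchanging $F$ and $G$.

Put $D^i_m=\pi^i_m/r$. Let $a^i_m>0$ be the increase in $D^i$ when $i$ switches from $m$, and $b^i_m>0$ its decrease when $j$ does. Set
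$$h^i_m=a^i_m-K^i_m,\qquad \Sigma=\max_{i,m,m'}|D^i_m-D^i_{m'}|.$$

**Definition 2.1** (Standard Game). A game is *standard* if:

- all costs are positive, $K^1_m$ is nonincreasing and $K^2_m$ is nondecreasing;
- each $h^i_m$ is positive somewhere;
- $h^1_m\in\mathcal H_{\rm inc}$ and $h^2_m\in\mathcal H_{\rm dec}$.

As in [10, Appendix A], $h\in\mathcal H_{\rm inc}$ means that $h\in C^2$, $h/G\to0$ at $\underline d$, $h/F\to0$ at $\bar d$, $\mathbb E_x\int_0^\infty e^{-rt}|\mathcal L_rh(X_t)|\,dt<\infty$, and $\mathcal L_rh$ is positive to the left of some $x_h$ and negative to its right. The class $\mathcal H_{\rm dec}$ is the mirror image.

### 2.1 Budgets and Equilibria

A *stage* $\xi=(m,k^1,k^2)$ records the regime and the numbers of remaining switches. Either both budgets are finite, or $k^1=k^2=\infty$, which is the *unconstrained* game. Player $i$ is *active* if $k^i>0$ and her switch stays in $\mathcal M$. In that case $\xi^i$ denotes the stage that her switch produces.

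A Markov profile assigns to every stage two disjoint closed sets $\Gamma^1_\xi,\Gamma^2_\xi$, empty for inactive players. Each player switches on hitting her set, and switches must not accumulate in finite time. Disjointness excludes simultaneous moves, as in [10, Theorem 3.4 and §4.2].

An *equilibrium* is such a profile in which, from every stage and state, neither player gains by deviating to any other admissible sequence of stopping times. Ties created by a deviation go to P1. All uniqueness statements refer to this class of profiles. An equilibrium is of *threshold type* if $\Gamma^1_\xi=[s^1_\xi,\bar d)$ and $\Gamma^2_\xi=(\underline d,s^2_\xi]$. For inactive players we set $s^1_\xi=\bar d$ and $s^2_\xi=\underline d$.

Write $V^i_\xi$ for the equilibrium payoff and $w^i_\xi=V^i_\xi-D^i_m$. Since a player can always refrain from switching,
$$\min_{m'}D^i_{m'}\le V^i_\xi\le\max_{m'}D^i_{m'},\qquad \Gamma^i_\xi\subset\{K^i_m\le\Sigma\}.\tag{2.2}$$

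The conjecture of [10, §4.2] is that the thresholds and payoffs at $(m,n,n+\Delta)$ converge as $n\to\infty$ to those of an unconstrained equilibrium, independently of $\Delta$.

## 3 Constructing an Equilibrium

We first describe each cost through the best responses it induces. We then show that these responses can be prescribed.

### 3.1 Building Block

Fix $h=h^1_m$ in a standard game, and regard $\hat h=h/G$ as a function of $y=F/G$. It vanishes at $0$, is strictly convex up to a point $y_h$ and is strictly concave afterwards. At infinity $\hat h\to\infty$ and $\hat h/y\to0$.

The intercept $\Psi=\hat h-y\hat h'$ of its tangent is therefore negative on $(0,y_h]$, and $\Psi'>0$ beyond $y_h$. Moreover $\Psi\to\infty$, because $\hat h'\to0$ and $\Psi(y)\ge\hat h(y_1)-y_1\hat h'(y)$ for $y,y_1\ge y_h$.

Thus for each $z>\Psi(y_h)$, including every $z\ge0$, there is a unique $s(z)>x_h$ at which $h$ is tangent to a function $U(z)F+zG$. Define
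$$B(z)=\frac1{F(s(z))},\qquad q(z)=\frac GF(s(z)),\qquad 
\Phi_z=\begin{cases}U(z)F+zG,&x\le s(z),\\ h,&x\ge s(z).\end{cases}$$
The functions $B,q,U$ are positive, $C^1$ and strictly decreasing, with $U'=-q$. We call $B$ the *response function*; a larger value means an earlier switch. The convex–concave shape of $\hat h$ gives
$$\bar x<s(z),\quad\Phi_z(\bar x)>h(\bar x)\quad\Longrightarrow\quad\Phi_z>h\ \text{ on }[\bar x,s(z)).\tag{3.1}$$

Call a function $u$ *regular* on an interval if it is bounded, $C^1$, piecewise $C^2$ and satisfies $\mathcal L_ru\le0$ there.

**Lemma 3.1.** *Consider an equilibrium of a standard game and a stage $\xi$ where P1 is active. Suppose that $K^1_m(\bar x)>\Sigma$, that $\Gamma^2_\xi\subset(\underline d,\bar x)$, and that $w^1_{\xi^1}$ is regular on $[\bar x,\bar d)$. Let $z$ satisfy*
$$s(z)>\bar x,\qquad \Phi_z(\bar x)=w^1_\xi(\bar x)-w^1_{\xi^1}(\bar x).$$
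*If $w^1_{\xi^1}$ is harmonic on $[\bar x,s(z)]$, then $\Gamma^1_\xi=[s(z),\bar d)$ and $w^1_\xi=\Phi_z+w^1_{\xi^1}$ on $[\bar x,\bar d)$.*

### 3.2 Verification

Between the thresholds we seek payoffs $w^i_\xi=\omega^i_\xi F^i-\nu^i_\xi F^j$. Smooth fit at one's own threshold and value matching at the rival's lead to
$$z^i_\xi=\nu^i_{\xi^i}-\nu^i_\xi,\qquad \omega^i_\xi=\omega^i_{\xi^i}+U^i_m(z^i_\xi)\qquad\text{if $i$ is active},\tag{3.2}$$
$$\nu^i_\xi=\nu^i_{\xi^j}+b^i_mB^j_m(z^j_\xi)+(\omega^i_\xi-\omega^i_{\xi^j})\,q^j_m(z^j_\xi)\qquad\text{if $j$ is active}.\tag{3.3}$$
If $i$ is inactive, we require $\omega^i_\xi=\nu^j_\xi=0$. For an active player put $s^i_\xi=s^i_m(z^i_\xi)$ and $p^i_\xi=B^i_m(z^i_\xi)$. For an inactive player put $p^i_\xi=0$.

**Lemma 3.2.** *Suppose all costs of a standard game exceed $\Sigma$ at a point $x^0$. Let a solution of (3.2)–(3.3) satisfy*
$$x^0<s^1_\xi<s^1_{\xi^1},\qquad \Phi_{z^1_\xi}(x^0)>h^1_m(x^0)$$
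*whenever P1 is active, and the mirror conditions for P2. Then its thresholds form an equilibrium with the payoffs above.*

Both lemmas are proved in Appendix A.

### 3.3 Prescribing the Responses

For each possible switch, choose a $C^1$ function $B^i_m:\mathbb R\to(0,\infty)$ that is bounded, is bounded away from zero, and has a bounded, strictly negative derivative. Assume that
$$\sup B^1_{m+1}\le\inf B^1_m,\qquad \sup B^2_{m-1}\le\inf B^2_m,\qquad b^1_mb^2_m\,\|(B^1_m)'\|_\infty\|(B^2_m)'\|_\infty<1\tag{3.4}$$
wherever these expressions are defined. Fix $P>1$ larger than every $\sup B^i_m$, and put $R=2P\Sigma+1$. Fix any $x^0$ and normalize $F(x^0)=G(x^0)=\varepsilon$. Decreasing $\varepsilon$ moves the prescribed thresholds outwards.

**Proposition 3.3.** *For all small $\varepsilon$ there is a standard game whose response functions equal $B^i_m$ on $[-R,R]$. On that interval $0<U^i_m<1$, and $q^i_m\to0$ in $C^1$ as $\varepsilon\to0$. Furthermore:*

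*(a) With finite or infinite budgets, the equilibria are exactly the threshold profiles given by solutions of (3.2)–(3.3) with all $|z^i_\xi|\le R$.*

*(b) With finite budgets there is exactly one such solution.*

*(c) If the costs of another standard game are sufficiently close to these in $C^2$ on a suitable compact interval, its functions $B,U,q$ are close to these in $C^1[-R,R]$, and (a) and (b) hold for it.*

The proof is in Appendix B.

## 4 Sequential Approach to Equilibria

### 4.1 Two Regimes

With two regimes the players alternate. A finite-budget game is then determined by the number of switches that can still occur and by who has the last one.

**Theorem 4.1.** *In a standard game with two regimes, every finite-budget game has a unique equilibrium, and it is of threshold type. Fix the player with the last switch. As the number of switches grows, each player's threshold is monotone, and the thresholds and payoffs converge to those of an unconstrained equilibrium.*

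*For every $X$, $r$ and two-regime ladder, there is a standard game in which this limit depends on who has the last switch.*

The proof is in Appendix C. It needs no symmetry between the players.

### 4.2 Three or More Regimes

Fix any $X$, $r$ and ladder with at least three regimes, labelled so that $\{-1,0,1\}\subset\mathcal M$. For a state $x^*$, measure P1's loss from competition in units of one step of the ladder:
$$L_{k^1,k^2}=\frac{D^1_0-V^1_{(0,k^1,k^2)}(x^*)}{D^1_0-D^1_{-1}}.$$

**Theorem 4.2** (Arbitrary Sequences). *Let $\delta>0$ and let $(y_n)_{n\ge1}$ be any sequence in $[0,1]$. There are a standard game and a state $x^*$ such that every finite-budget game has a unique equilibrium, this equilibrium is of threshold type, and*
$$|L_{n,n}-y_n|<\delta\qquad\text{for all }n\ge1.$$
*If $y_n\ge\frac12$ for odd $n$ and $y_n\le\frac12$ for even $n$, the game can be chosen to have a unique unconstrained equilibrium as well.*

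In particular, convergence cannot be restored by Cesàro averaging or by passing to a subsequence fixed in advance. The next result shows that the failure does not need finely tuned costs or equal budgets.

**Theorem 4.3** (Robust Failure). *Let $\delta>0$. There are a state $x^*$ and a nonempty set of standard games, relatively open for locally uniform $C^2$ convergence of the costs, with the following properties. Every finite-budget game and the unconstrained game have a unique equilibrium, of threshold type. Whenever $n=\min(k^1,k^2)\ge2$,*
$$|L_{k^1,k^2}|<\delta\ \ (n\text{ even}),\qquad |L_{k^1,k^2}-1|<\delta\ \ (n\text{ odd}),$$
*whereas $|L_{\infty,\infty}-\frac23|<\delta$.*

So the truncation error exceeds $\frac13-2\delta$ of a full step of the ladder, however large the budgets are.

### 4.3 The Reduced Recursion

Multiplying a player's profits and costs by a positive constant changes neither the equilibria nor $L$. We therefore take $b^1_0=b^2_0=1$. Define $x^*$ by $G(x^*)=1$. If $p^2_\xi\le1$, then $p^2_\xi$ is the expected discount factor until $X$, started at $x^*$, reaches P2's threshold.

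Given $\min(k^1,k^2)=0$, write $\xi_n=(0,k^1+n,k^2+n)$ and $p^i_n=p^i_{\xi_n}$.

**Lemma 4.4.** *Let $f,g:\mathbb R\to\mathbb R$ be bounded $C^1$ functions with bounded, strictly positive derivatives, such that $\inf g>0$, $g<1$ and $\sup g'<1$. For every $\rho>0$, Proposition 3.3 provides a game in which $p^i_n\in[0,1)$ and*
$$\big|p^i_{n+1}-g\big(f(p^i_n)+p^j_{n+1}-p^j_n\big)\big|<\rho\qquad(n\ge0),\tag{4.1}$$
*and in which $|L-p^2_\xi|<\rho$ at every stage in regime $0$.*

*If $g\circ f$ has a single fixed point $p^*$ and $(g\circ f)'(p^*)\ne1$, then the unconstrained equilibrium is unique and has $|p^i_\xi-p^*|<\rho$ in regime $0$. These conclusions persist under sufficiently small perturbations as in Proposition 3.3(c).*

The term $p^j_{n+1}-p^j_n$ explains the instability. If P1 stays in regime $0$, she faces the rival threshold $p^2_{n+1}$. If she advances and is pushed back, she faces $p^2_n$ instead. Both threats materialize during the same visit of $X$ to P2's side, so discounting does not favor one over the other.

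In a stationary equilibrium the two threats cancel, which agrees with the myopia observed in [10, §5.1]. With budgets they do not. A peaceful next stage makes advancing attractive now, and an aggressive next stage deters it.

Lemma 4.4 is proved in Appendix D, and Theorems 4.2 and 4.3 in Appendix E.

## 5 Case Study: Mean Reversion with Exponential Costs

The costs above are built for the purpose and need not be convex. The oscillation also occurs in the family of [10, Example 2.1].

**Theorem 5.1.** *Let $dX_t=-\mu X_t\,dt+\sigma\,dW_t$ with $\mu,\sigma>0$. Let $\mathcal M=\{-1,0,1\}$, let both ladders be concave in $m$, and let $r,\delta>0$. There are a state $x^*$ and positive constants $c^i_m,\alpha^i_m,\beta$ such that*
$$K^1_m(x)=c^1_m+\alpha^1_me^{-\beta x},\qquad K^2_m(x)=c^2_m+\alpha^2_me^{\beta x}$$
*define a standard game with the following properties. Every finite-budget game has a unique equilibrium, of threshold type, and*
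$$|L_{n,n}|<\delta\ \ (n\text{ even}),\qquad |L_{n,n}-1|<\delta\ \ (n\text{ odd}).$$

The proof is in Appendix F. The theorem covers the diffusion, discount rate and ladder $(2.8,\,4.0,\,5.1)$ of Case I in [10, §5]. Only the cost coefficients are changed, and ours depend on the regime.

## 6 Conclusion

For standard games, equilibrium induction is guaranteed to converge with two regimes and with no larger number. Uniqueness and threshold structure at every stage do not restore convergence, even when the stationary equilibrium is also unique.

Our counterexamples place the players' thresholds far apart, so a full market cycle is heavily discounted. They do not contradict the convergence observed at the parameter values of [10]. We have not determined what happens when cycles are short, and we have not considered randomized strategies.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (2.2), $\Phi_z(\bar x)\ge a^1_m-\Sigma>h(\bar x)$, so (3.1) applies. The function $v=\Phi_z+w^1_{\xi^1}$ is regular and agrees with $w^1_\xi$ at $\bar x$. It is harmonic below $s(z)$ and satisfies $\mathcal L_rv<0$ above $s(z)$.

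Start at $x\ge\bar x$ and let $\bar\tau$ be the hitting time of $\bar x$. Suppose P1 switches at a stopping time $\tau$ if $\tau<\bar\tau$, and follows the equilibrium after $\tau\wedge\bar\tau$. By Itô's formula and localization, her payoff minus $D^1_m$ is
$$v(x)+\mathbb E_x\int_0^{\tau\wedge\bar\tau}e^{-rt}\mathcal L_rv(X_t)\,dt-\mathbb E_x\big[e^{-r\tau}(\Phi_z-h)(X_\tau);\ \tau<\bar\tau\big].\tag{A.1}$$
Both corrections to $v(x)$ are nonpositive, and both vanish for the hitting time of $[s(z),\bar d)$. They must therefore vanish for the hitting time of $\Gamma^1_\xi$, from every $x$, and $w^1_\xi=v$.

By (2.2), $\Gamma^1_\xi\subset(\bar x,\bar d)$. The last term of (A.1) excludes points of $\Gamma^1_\xi$ below $s(z)$. The integral excludes points above $s(z)$ that are outside $\Gamma^1_\xi$. Since $\Gamma^1_\xi$ is closed, it equals $[s(z),\bar d)$. ∎

*Proof of Lemma 3.2.* Define $V^1_\xi$ by the proposed formula between the thresholds, by $V^1_{\xi^1}-K^1_m$ on $\Gamma^1_\xi$, and by $V^1_{\xi^2}$ on $\Gamma^2_\xi$. The recursion terminates because only one player switches on each side of $x^0$. Switches do not accumulate, since a change of mover requires $X$ to cross a fixed neighborhood of $x^0$.

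Each player's threshold lies in the continuation interval of the stage that her switch produces. Hence (3.3) gives continuity at $s^2_\xi$, and (3.2) gives $w^1_\xi=\Phi_{z^1_\xi}+w^1_{\xi^1}$ on $[x^0,\bar d)$ when P1 is active. By downward induction on $m$, each $w^1_\xi$ is regular on $(s^2_\xi,\bar d)$. All $V^1_\xi$ are bounded, and (3.1) yields
$$V^1_\xi\ge V^1_{\xi^1}-K^1_m\tag{A.2}$$
on $[x^0,\bar d)$.

Apply Itô's formula between successive switches and let their number tend to infinity. This shows that $V^1_\xi$ is the payoff of the threshold profile. It also shows that $V^1_\xi$ dominates every deviation that switches only where (A.2) holds, including never switching. Thus $\min D^1\le V^1_\xi\le\max D^1$. To the left of $x^0$ the cost exceeds $\Sigma$, so (A.2) holds there too, and all deviations are covered. ∎

## Appendix B. Proof of Proposition 3.3

**Step 1: the cost near the thresholds.** Fix one of P1's switches, drop the indices, and choose $0<c<\min(1,\,a\inf B)$. For $|z|\le R+1$ define
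$$s(z)=F^{-1}(1/B(z)),\qquad q(z)=\frac GF(s(z)),\qquad U(z)=c-\int_0^zq.\tag{B.1}$$
Then $q=BG$ and $q'=B'\,(G-FG'/F')<0$, with $F$ and $G$ evaluated at $s(z)$. As $\varepsilon\to0$, $s(z)\to\bar d$ uniformly while $F(s(z))$ stays bounded. By (2.1), $q\to0$ in $C^1$ and $U\to c$.

Define $H$ by $H(q(z))=U(z)+zq(z)$. Differentiating gives $H'(q(z))=z$, so $H\in C^2$ and $H''<0$. On the window $[s(-R-1),s(R+1)]$ set $h=F\cdot H(G/F)$. Then $\mathcal L_rh<0$, and at $s(z)$
$$h=UF+zG,\qquad h'=UF'+zG'.$$
For small $\varepsilon$, (2.1) gives $0<h<a$ and $h'>0$ on the window.

**Step 2: extension.** Define $x_L<x^0<x_R$ by $G(x_L)=F(x_R)=1/P$. The window lies strictly to the right of $x_R$. For this step we use the natural scale, in which $\mathcal Lh$ is a positive continuous multiple of $h''$. We extend $h$ by prescribing a continuous $h''$.

Just outside each end of the window, lower $h''$ to a negative value. On short enough intervals this preserves $0<h<a$, $h'>0$ and $\mathcal L_rh<0$. Then continue as follows.

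- On the right, keep $h''\le0$ and flatten $h$ to a constant before it reaches $a$.
- Moving left, keep $h''\le0$ and raise the slope to a large value, over an interval so short that $h$ stays positive. Continue linearly to $x_R$, with the slope chosen so that $h(x_R)<-\Sigma$.
- To the left of $x_R$, keep $h''\ge0$ and flatten $h$ to a constant.

The resulting $h$ is $C^2$, nondecreasing and constant near both boundaries. The function $\mathcal L_rh$ has the sign of $-h$ everywhere. So $K=a-h$ meets Definition 2.1, has the prescribed response and exceeds $\Sigma$ on $(\underline d,x_R]$. Do the same for every switch of both players.

**Step 3: part (a).** Consider a solution with all $|z^i_\xi|\le R$. Its thresholds are ordered by (3.4), and $\Phi_z(x^0)\ge-R\varepsilon>-\Sigma>h(x^0)$ for small $\varepsilon$. By Lemma 3.2 it gives an equilibrium.

Conversely, take any equilibrium. By (2.2), P2 switches only to the left of $x_L$. We determine P1's regions and her payoffs on $[x_L,\bar d)$ by downward induction on $m$. If she is inactive, the strong Markov property shows that $w^1_\xi$ is a multiple of $G$ there.

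If she is active, then $P|w^1_\xi-w^1_{\xi^1}|\le R-1$ at $x_L$, whereas
$$P\,\Phi_z(x_L)=z+U(z)\frac FG(x_L)\in(z,z+1).$$
So some $z\in[-R,R]$ satisfies the equation in Lemma 3.1 with $\bar x=x_L$. By induction and (3.4), $w^1_{\xi^1}$ is regular, and it is harmonic up to $s(z)$. The lemma gives her threshold, the regularity of $w^1_\xi$, and (3.2). The same argument applies to P2.

By the strong Markov property, $w^i_\xi$ is a single combination of $F$ and $G$ on the continuation interval, including any endpoints at which a player switches. Value matching at the rival's threshold is (3.3). If the rival is inactive, boundedness gives $\nu^i_\xi=0$.

**Step 4: part (b).** Induct on $k^1+k^2$. If at most one player is active, the equations are explicit. Otherwise, substituting for $\omega^i_\xi$ and $\nu^i_\xi$ turns them into a fixed-point problem for $(z^1_\xi,z^2_\xi)$.

Let $N=|\mathcal M|$, and let $\bar q$ be the maximum of all $q^i_m$ on $[-R,R]$. Summing (3.2) and (3.3) along consecutive switches of one player gives
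$$0\le\omega^i_\xi\le N,\qquad|\nu^i_\xi|\le P\Sigma+N^2\bar q.$$
If $2N^2\bar q\le1$, the explicit solutions lie in $[-R,R]$ and the fixed-point map preserves $[-R,R]^2$. Its Jacobian has diagonal entries $o(1)$ and off-diagonal entries $-b^i_m(B^j_m)'+o(1)$, uniformly in the stage. By (3.4) it is a contraction in a weighted maximum norm.

**Step 5: part (c).** The coefficients of the harmonic tangent to $h$ at $x$ are linear in $h(x)$ and $h'(x)$. As functions of $x$, they vary continuously in $C^1$ when $h$ varies in $C^2$. The intercept has positive derivative on the window, so its inverse, and hence $B,U,q$, vary continuously in $C^1[-R,R]$. Apart from standardness, Steps 3 and 4 used only inequalities for these functions and for the costs at $x_L,x^0,x_R$. All of these can be taken strict. ∎

**Remark B.1.** Suppose the prescribed responses depend continuously, in the uniform $C^1$ norm, on a parameter $\theta$ in a compact interval. Then $P,R,c,\varepsilon$ can be chosen independently of $\theta$. By (B.1) and the contraction in Step 4, each finite-budget $p^i_\xi$ is continuous in $\theta$.

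## Appendix C. Proof of Theorem 4.1

Index the stages by the number $k$ of switches that can still occur. Let $i$ be the mover at stage $k$, and drop the regime indices. We claim that her region is a half-line with endpoint $s_k$. In the continuation interval, her payoff $w$ is $u_kF^i$ and her rival's is $-z_kF^i$, where $u_0=z_0=0$ and
$$s_k=s^i(z_{k-1}),\qquad u_k=U^i(z_{k-1}),\qquad q_k=q^i(z_{k-1}),\qquad z_k=Z_k(q_k).$$
Here $Z_k(q)=\varphi^i(q)-u_{k-1}q$, and $\varphi^i$ is $a^j/F^i$ regarded as a function of $F^j/F^i$. It is increasing and concave, and vanishes at $0$.

We also claim that $z_k>0$ and, for $k\ge2$, that $q_kq_{k-1}<1$. The latter says that P1's threshold lies above P2's in adjacent stages. Note that tangency at $s_{k-1}$ gives, for $k\ge2$,
$$Z_k(1/q_{k-1})=z_{k-2}+(K^j/F^i)(s_{k-1})>z_{k-2}.\tag{C.1}$$

**The induction.** Take $i=1$. For $z\ge0$, the function $Q_z=(h-zG)/F$ has derivative $(z-\Psi)/y^2$ in $y$. It increases strictly to $U(z)$ at $s(z)$ and then decreases strictly to $0$.

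For $k=1$, the reward from switching, divided by $F$, is $Q_0$. For $k\ge2$ it is continuous and equals $Q_{z_{k-1}}$ above $s_{k-1}$. Below $s_{k-1}$, where P2 reverses the switch at once, it equals $u_{k-2}-K^1/F$, which is strictly increasing.

We check that $s_k>s_{k-1}$.

- If $k=2$, this follows from $Q_{z_1}(s_1)<0$.
- If $k\ge3$ and $z_{k-1}\ge z_{k-3}$, then $s_k\ge s_{k-2}>s_{k-1}$.
- Otherwise $Q_{z_{k-1}}(s_{k-2})>u_{k-2}>Q_{z_{k-1}}(s_{k-1})$. Since $s_{k-2}>s_{k-1}$, the point $s_{k-1}$ lies before the maximum.

Consequently the regular function $\Phi_{z_{k-1}}-z_{k-1}G$ majorizes the reward, strictly below $s_k$. The argument of (A.1), with $\bar\tau=\infty$, shows that $[s_k,\bar d)$ is the only optimal closed set. Value matching gives $z_k=Z_k(q_k)$. Clearly $z_1>0$, and for $k\ge2$ concavity and (C.1) give $z_k>0$.

**Monotonicity.** Since $z_2>z_0$, we have $q_3<q_1$ and hence $z_3\le\varphi^i(q_3)\le z_1$. Now let $k\ge4$.

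Suppose $z_{k-2}\ge z_{k-4}$ and $z_{k-1}\le z_{k-3}$. Then $u_{k-1}\le u_{k-3}$, so $Z_k(q_{k-2})\ge z_{k-2}$. Also $q_{k-2}\le q_k<1/q_{k-1}$. Concavity and (C.1) give $z_k\ge z_{k-2}$.

Suppose instead that both inequalities are reversed. Then $Z_k(q_{k-2})\le z_{k-2}<Z_k(1/q_{k-1})$ and $q_k\le q_{k-2}<1/q_{k-1}$. Concavity gives $z_k\le z_{k-2}$.

Thus the even terms increase and the odd terms decrease. They are bounded by $\max_i\varphi^i(q^i(0))$, so each player's coefficients and thresholds converge.

**The limit.** The limiting thresholds satisfy $s^2<s^1$, because the gap in (C.1) has a positive limit. In the lower regime, P1's limiting $w$ is $\Phi_z-zG$. It is regular and majorizes her switching reward, with equality on $[s^1,\bar d)$. In the upper regime her $w$ is harmonic above $s^2$, and her payoffs in the two regimes coincide below $s^2$. The Itô argument of Lemma 3.2 shows that the limit is an equilibrium.

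**Dependence on the last switch.** Normalize $a^1=a^2=1$. Apply Proposition 3.3 with a common response $B$ that exceeds $\frac34$ on $(-\infty,\frac13]$ and is below $\frac14$ on $[\frac23,\infty)$. Then $z_k=B(z_{k-1})+o(1)$ uniformly in $k$. For small $\varepsilon$, the player with the last switch always has $p>\frac34$ and her rival always has $p<\frac14$. Exchanging their roles changes the limit. ∎

## Appendix D. Proof of Lemma 4.4

Set
$$B^1_0(z)=B^2_0(z)=g(A-z),\qquad B^2_1=\frac{A-f}{b^1_1},\qquad B^1_{-1}=\frac{A-f}{b^2_{-1}},$$
with $A$ so large that the last two functions exceed $1$. If there are further regimes, give their responses ordered ranges as in (3.4), and slopes of absolute value at most a small $\eta_0$. Take $B^1_m\le\eta_0$ for $m\ge1$ and $B^2_m\le\eta_0$ for $m\le-1$. Then (3.4) holds.

Below, $o(1)$ denotes a term that becomes arbitrarily small, uniformly over stages, on choosing first $\eta_0$, then $\varepsilon$, and then the size of the perturbation in Proposition 3.3(c).

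By (3.3), $\nu^1_\xi=o(1)$ for $m\le-1$ and $\nu^2_\xi=o(1)$ for $m\ge1$. In regime $0$ it follows that $\nu^i_\xi=p^j_\xi+o(1)$. Since $p^2_\xi<1$, the state $x^*$ lies in the continuation interval, and
$$L=\nu^1_\xi-\omega^1_\xi F(x^*)=p^2_\xi+o(1).$$

Let $\xi'$ be the stage reached when P1 switches at $\xi_{n+1}$. A switch by P2 leads from $\xi'$ to $\xi_n$. Therefore
$$z^2_{\xi'}=p^1_n+o(1),\qquad \nu^1_{\xi'}=p^2_n+A-f(p^1_n)+o(1).$$
Subtracting $\nu^1_{\xi_{n+1}}$ gives
$$A-z^1_{\xi_{n+1}}=f(p^1_n)+p^2_{n+1}-p^2_n+o(1).$$
Applying $g$ proves (4.1) for P1, and P2 is symmetric.

In the unconstrained game, (3.2)–(3.3) are equivalent to a separate system for each pair of adjacent regimes:
$$\begin{aligned}z^1_m&=b^1_{m+1}B^2_{m+1}(z^2_{m+1})-U^1_m(z^1_m)\,q^2_{m+1}(z^2_{m+1}),\\ z^2_{m+1}&=b^2_mB^1_m(z^1_m)-U^2_{m+1}(z^2_{m+1})\,q^1_m(z^1_m).\end{aligned}$$
The coefficients $\omega,\nu$ are recovered by summation. For pairs not containing $0$, the right-hand side is a contraction of $[-R,R]^2$ when $\eta_0$ and $\varepsilon$ are small.

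For the two pairs containing $0$, the system is a $C^1$-small perturbation of
$$z=A-f(p),\qquad p=g(A-z).$$
Under the hypothesis on $g\circ f$, this has exactly one solution in $[-R,R]^2$, and it is interior and nondegenerate. The perturbed system has exactly one solution near it by the implicit function theorem, and none elsewhere by compactness. ∎

## Appendix E. Proofs of Theorems 4.2 and 4.3

Given a small $\eta>0$ and $\gamma\in(0,1)$, both proofs use a $C^1$ function $g:\mathbb R\to(\eta/2,1)$ such that
$$0<g'\le\gamma,\qquad g(u)=\gamma u\quad\text{whenever }\gamma u\in[\eta,1-\eta].\tag{E.1}$$

### E.1 Proof of Theorem 4.2

**An interval map.** Let $\eta=\min(\delta/5,1/10)$, $J_-=[2\eta,\frac12]$, $J_+=[\frac12,1-2\eta]$ and $J=J_-\cup J_+$. Choose finitely many disjoint, nondegenerate closed intervals of length at most $\eta$ in the interiors of $J_\pm$, and call them *cells*. Arrange that each point of $[0,\frac12]$ is within $3\eta$ of a cell in $J_-$, and likewise for $[\frac12,1]$ and $J_+$.

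For each $n\ge1$, pick a cell $I_n$ within $3\eta$ of $y_n$. In the alternating case of the theorem, pick it in $J_+$ for odd $n$ and in $J_-$ for even $n$.

Choose a $C^1$ map $T:\mathbb R\to J$ that is nonincreasing near each cell and has $T'=0$ outside $[0,1]$, together with an interval $\Theta$, as follows.

- In the general case, $T$ maps every cell onto $J$, and $\Theta=J$.
- In the alternating case, $T$ maps $(-\infty,\frac12]$ into $J_+$ and $[\frac12,\infty)$ into $J_-$. It maps every cell onto the half of $J$ not containing it, and $\Theta=J_+$.

For $\theta\in\Theta$ put $T_\theta=(1-\chi)T+\chi\theta$, where $\chi$ is a smooth cutoff with values in $[0,1]$, supported in $(-\eta,\eta)$, with $\chi(0)=1$. Let $\ell$ bound all $|T_\theta'|$, and choose $\gamma<1$ with $(1-\gamma)\ell<\gamma$. Define
$$f_\theta=\iota+\frac{1-\gamma}{\gamma}\,T_\theta,$$
where $\iota$ is bounded and $C^1$, satisfies $0<\iota'\le1$, and is the identity on $[-1,1]$. Then $f_\theta'>0$.

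Choose $\eta'\in(0,\eta)$ such that the $\eta'$-neighborhood of each cell lies in the same half of $J$ as the cell, and $T$ is nonincreasing on it. Put
$$\bar\gamma=\frac{2\gamma}{1+\gamma}<1,\qquad \rho'=\frac{\rho}{1-\gamma},\qquad \zeta=\frac{2\rho'}{1-\bar\gamma},$$
and take $\rho$ so small that $\rho'+(\ell+1)\zeta<\eta'$. Apply Lemma 4.4 to $f_\theta$ and $g$, uniformly in $\theta$ as in Remark B.1. With equal budgets, $p^1_0=p^2_0=0$.

**One step.** Suppose that $n=0$, or that $p^2_n\in I_n$ and $|p^1_n-p^2_n|\le\zeta$. We claim that
$$|p^1_{n+1}-p^2_{n+1}|\le\zeta,\qquad|p^2_{n+1}-T_\theta(p^2_n)|<\eta'.\tag{E.2}$$
Let $(u^1,u^2)$ solve the linear system $u^i=\gamma\big(f_\theta(p^i_n)+u^j-p^j_n\big)$. Adding and subtracting its equations gives
$$u^1+u^2=T_\theta(p^1_n)+T_\theta(p^2_n),$$
$$(1+\gamma)(u^1-u^2)=2\gamma(p^1_n-p^2_n)+(1-\gamma)\big(T_\theta(p^1_n)-T_\theta(p^2_n)\big).$$
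If $p^1_n\ne p^2_n$, the difference quotient of $T_\theta$ between them lies in $[-\ell,0]$. Hence $|u^1-u^2|\le\bar\gamma\zeta$. The mean of $u^1$ and $u^2$ is in $J$, so both lie in $[\eta,1-\eta]$.

By (E.1), $u$ is thus the fixed point of the map $v\mapsto\big(g(f_\theta(p^i_n)+v^j-p^j_n)\big)_{i=1,2}$, which is a $\gamma$-contraction in the maximum norm. Now (4.1) gives $|p^i_{n+1}-u^i|\le\rho'$. Since $\bar\gamma\zeta+2\rho'=\zeta$ and $|u^2-T_\theta(p^2_n)|\le(\ell+1)\zeta/2$, the claim follows.

**Choosing $\theta$.** Each $p^2_n$ is continuous in $\theta$. By (E.2), $|p^2_1-\theta|<\eta'$, so $p^2_1$ maps some closed interval $\Theta_1\subset\Theta$ onto $I_1$.

Suppose we have closed intervals $\Theta_1\supset\dots\supset\Theta_n$ with $p^2_k(\Theta_k)=I_k$. By induction, (E.2) holds throughout $\Theta_n$. The interval $p^2_{n+1}(\Theta_n)$ then comes within $\eta'$ of both endpoints of $T(I_n)$, so it contains $I_{n+1}$. Hence some closed interval $\Theta_{n+1}\subset\Theta_n$ is mapped onto $I_{n+1}$.

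For $\theta\in\bigcap_n\Theta_n$ we obtain $|L_{n,n}-y_n|<4\eta+\rho\le\delta$ for every $n\ge1$.

**Stationary uniqueness.** In the alternating case, $T_\theta$ has the single fixed point $\frac12$, where its derivative is nonpositive. On $[\eta,1-\eta]$ we have
$$g(f_\theta(p))=\gamma p+(1-\gamma)T_\theta(p).$$
On $[0,\eta]$, (E.1) shows that the left side is at least the right side, which exceeds $p$. The reverse inequalities hold on $[1-\eta,1]$. So $\frac12$ is the only fixed point of $g\circ f_\theta$, and the derivative there is at most $\gamma$. Lemma 4.4 gives uniqueness. ∎

### E.2 Proof of Theorem 4.3

Take $\eta<\min(\delta/17,1/60)$, $\gamma=1-\eta$ and $\rho=\eta$. Choose $f$ with $|f-\frac23|\le\eta$ and $0<f'<1$, and apply Lemma 4.4.

Let $[u]$ be the projection of $u$ onto $[0,1]$. Then $|g(u)-[u]|\le2\eta$. The map $g\circ f$ is a contraction whose fixed point is within $3\eta$ of $\frac23$. This proves the assertions about the unconstrained game.

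With $e=4\eta<\frac1{15}$, (4.1) gives
$$\big|p^i_{n+1}-\big[\tfrac23+p^j_{n+1}-p^j_n\big]\big|\le e.\tag{E.3}$$
One player is inactive at $\xi_0$. By the symmetry of (E.3), assume $p^2_0=0$. Since $p^1_0\le1$,
$$p^2_1\ge p^1_1-\tfrac13-e,\qquad p^1_1\ge\big[p^1_1+\tfrac13-e\big]-e.$$
This forces $p^1_1\ge1-e$ and $p^2_1\ge\frac23-2e$. At the next step,
$$p^1_2\le p^2_2+3e,\qquad p^2_2\le\big[p^2_2-\tfrac13+4e\big]+e,$$
which forces $p^2_2\le e$ and $p^1_2\le4e$.

Two implications now alternate.

- If both $p^i_n\le\frac12$, the smaller value $v$ of $p^i_{n+1}$ satisfies $v\ge[v+\frac16]-e$. Hence both are at least $1-e$.
- If both $p^i_n\ge\frac56$, the larger value $v$ satisfies $v\le[v-\frac16]+e$. Hence both are at most $e$.

Since $|L-p^2_n|<\eta$, the estimates follow. Openness is the last assertion of Lemma 4.4. ∎

## Appendix F. Proof of Theorem 5.1

**Step 1: exponential costs give almost piecewise linear responses.** Put $\kappa=2\mu/\sigma^2$. Up to a constant,
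$$F(x)=\int_0^\infty u^{r/\mu-1}e^{\sqrt\kappa\,xu-u^2/2}\,du,\qquad G(x)=F(-x).$$
By Laplace's method, the positive functions $\lambda=F'/F$ and $\Lambda=F'/F-G'/G$ both equal $\kappa x+o(1)$ as $x\to\infty$.

Let $x_1$ be large and normalize $F(x_1)=1$. Set $x^0=0$, $x^*=-x_1$, $\varepsilon=F(0)$ and $\beta=\kappa x_1$. From now on, $o(1)$ refers to $x_1\to\infty$. For constants $\bar p,\gamma>0$ consider
$$h(x)=\frac{G(x_1)}{2\gamma}\big(2\bar p-E(x)\big),\qquad E(x)=e^{-\beta(x-x_1)}.\tag{F.1}$$
For large $x_1$, the cost $a-h$ has the required exponential form. We compute
$$-\mathcal L_rh=\frac{G(x_1)}{2\gamma}\Big(2r\bar p+\big(\tfrac12\sigma^2\beta^2+\mu\beta x-r\big)E\Big),$$
which changes sign once, at a negative point. The growth and integrability conditions follow from the superexponential growth of $F$ and $G$ and the Gaussian law of $X$. So the cost meets Definition 2.1.

Since $G(x_1)=\exp(-\int_0^{x_1}\Lambda)=\exp(-\kappa x_1^2/2+o(x_1))$, the cost tends to infinity uniformly on every fixed compact set.

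The intercept at the tangency point $x$ satisfies
$$z=\frac{\lambda h-h'}{\Lambda G},\qquad \frac{dz}{dx}=\frac{-2\mathcal L_rh}{\sigma^2\Lambda G}.$$
If $1/F(x)=p$ is fixed, then $x-x_1\to0$, $E(x)\to p$ and $G(x)/G(x_1)\to1$. Hence $z\to(\bar p-p)/\gamma$, and by monotonicity
$$B(z)\to(\bar p-\gamma z)_+\qquad\text{locally uniformly}.\tag{F.2}$$

For every tangency point $x\ge0$ we also have
$$|B'|\le2\gamma\,\exp\Big(-\int_{x_1}^x(\Lambda-\beta)\Big)\,\frac{\lambda\Lambda}{\beta^2+\kappa\beta x-2r/\sigma^2}.$$
Put $u=x-x_1$. The exponential is at most $e^{-\kappa u^2/2+C|u|}$ and the fraction is at most $C(1+u^2)$, with $C$ independent of $x_1$. For bounded $u$ they converge uniformly to $e^{-\kappa u^2/2}$ and $\frac12$. Consequently, wherever $s(z)\ge0$,
$$|B'|\le\gamma+o(1),\qquad q\le\varepsilon B,\qquad |q'|=\frac\Lambda\lambda\,G\,|B'|=O(\varepsilon).\tag{F.3}$$
Finally, $0<U\le B\,\big(G(x_1)\bar p/\gamma+\varepsilon|z|\big)$, so $U\to0$ locally uniformly.

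**Step 2: the game.** Normalize $b^i_0=1$. Concavity means that $a^i:=a^i_0\le1$. Fix $\eta<\min(\delta/22,1/42)$. Use (F.1), reflected for P2, with

- $\gamma=\frac34$ and $\bar p=\frac14+3a^i$ for player $i$'s switch from regime $0$;
- $\gamma=\eta$ and $\bar p=4$ for her switch into regime $0$.

We prove the following by induction on $k^1+k^2$. The equilibrium is unique and is given by Lemma 3.2, all $|z^i_\xi|\le16$, and $p^i_\xi\le\frac{10}3$ in regime $0$. These bounds make all errors uniform over stages. They imply that $\omega^i_\xi=o(1)$, and that $\nu^i_\xi=p^j_\xi+o(1)$ in regime $0$.

*One active player.* In regime $0$ she has $z=0$, so $p^i_\xi\le\frac{13}4+o(1)$. In regime $\pm1$, equations (3.2)–(3.3) give
$$p^i_\xi=4-\eta p^j_{\xi^i}+o(1)>\tfrac{10}3,\qquad \nu^j_\xi=p^i_{\xi^i}+a^jp^i_\xi+o(1)\in[0,8].\tag{F.4}$$
In both cases Lemma 3.2 applies. Later play is unique, so her best-response value is the same in every equilibrium. Lemma 3.1 with $\bar x=0$ then identifies her region.

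*Two active players.* The system reads
$$z^i=\nu^i_{\xi^i}-B^j_0(z^j)-\big(U^i_0(z^i)-\omega^i_{\xi^j}\big)\,q^j_0(z^j),\qquad 0\le\nu^i_{\xi^i}\le8.\tag{F.5}$$
By (F.2) and (F.3), its right-hand side is a contraction of $[-16,16]^2$. Lemma 3.2 turns the fixed point into an equilibrium.

Now take any equilibrium. As $s(z)$ runs from $0$ to $\infty$, $\Phi_z(0)$ runs continuously from $h(0)$ to $\infty$. By (2.2) we can therefore apply Lemma 3.1 with $\bar x=0$. Both players use thresholds, and these satisfy (F.5). It remains to bound the $z^i$.

For any fixed $y>0$ and large $x_1$, nobody switches in $[-y,y]$. The inequalities $|w^i_\xi(\pm y)|\le\Sigma$ then give
$$\varepsilon\,U^i_0(z^i)\le\frac{\Sigma\,F(0)}{F(y)-F(-y)}.$$
The right side does not depend on $x_1$ and tends to $0$ as $y\to\infty$. So $\varepsilon U^i_0(z^i)=o(1)$. By (F.3) and (F.5),
$$-(1+o(1))\,p^j_\xi\le z^i\le8,\qquad p^i_\xi\le\tfrac{13}4+o(1)+\big(\tfrac34+o(1)\big)p^j_\xi.$$
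Hence $p^i_\xi\le13+o(1)$ and $|z^i|\le16$. The equilibrium is thus the one already found.

Substituting (F.4) and (F.5) into (F.2) gives, for large $x_1$,
$$\Big|p^i_{n+1}-\big(\tfrac14+\tfrac34(p^j_{n+1}-p^j_n)\big)_+\Big|\le3\eta.\tag{F.6}$$
In particular $\max_ip^i_{n+1}\le1+12\eta$, which closes the induction.

**Step 3: the cycle.** With equal budgets, $p^1_0=p^2_0=0$. If both $p^i_n\le3\eta$, then (F.6) gives $\min_ip^i_{n+1}\ge1-21\eta>\frac12$. If both $p^i_n\ge\frac12$, the larger value $v$ of $p^i_{n+1}$ satisfies $v\le(\frac34v-\frac18)_++3\eta$, so $v\le3\eta$. The two cases therefore alternate.

Finally, $L_{n,n}=\min(p^2_n,1)+o(1)$, because P2 switches immediately at $x^*$ when $p^2_n\ge1$. This proves the theorem. ∎
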